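\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ps}{\bar P^{*}}
\newcommand{\Pc}{\bar P^{\mathrm c}}

\begin{document}

\title{Optimal Causal Scheduling for Multi-Source Peak Age of Information in Mobile Edge Computing, and the Cost of Random Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In edge computing, a status update must be transmitted and then processed before it refreshes the destination. We study the weighted average peak age of information of $M$ generate-at-will sources that share one channel and one server. Transmission and computation times are independent, with densities and finite means. For statistically identical sources, Zhu and Gong stated that a random scheduler is optimal among causal policies, and gave an algorithm without a global guarantee. We characterize the optimum over all causal policies for non-identical sources, with and without preemption. Without preemption, random scheduling is in general not optimal, because the next source should depend on whether the server is busy. In that setting, the worst-case ratio of the best random scheduler to the optimum lies between $1.099$ and $1.102$ for identical sources, and equals $2(M+1)/(M+2)$ for non-identical sources and even $M$. For both servers, at most $(M+1)^{\lceil 1/\sqrt\epsilon\rceil}$ convex programs over measures give the global optimum within a factor $1+\epsilon$. Without preemption, these programs can be made finite, identical sources admit a fully polynomial approximation scheme, and exact optimization for non-identical sources is NP-hard.
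\end{abstract}

\begin{IEEEkeywords}
Peak age of information, mobile edge computing, heterogeneous sources, causal scheduling, global optimization
\end{IEEEkeywords}

\section{Introduction}

Mobile edge computing (MEC) lets a sensor hand a demanding task, such as recognizing objects in an image, to a nearby server. A monitor then learns about the sensed process after two delays, one in the channel and one in the server. The freshness of its knowledge is measured by the \emph{age of information} (AoI) \cite{kaul}, or by the \emph{peak AoI} (PAoI), the age just before a delivery \cite{costa}. Transmitting one update while another is being processed raises the update rate. It may also make the new update wait or, if the server is preemptive, destroy the old one.

With several sources, a controller must choose both when to sample and whom to sample. Zhu and Gong \cite{zg} formulated this problem for sources with common delay distributions. Their main theorem says that a scheduler matters only through its scheduling frequencies, so that drawing sources independently at random is optimal among causal policies. They derive threshold samplers for that scheduler and tune them by alternating optimization, which need not reach a global optimum. They leave non-identical sources to future work, remarking without proof that a random scheduler conditioned on the previous source is then optimal.

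We solve the problem for non-identical sources, and the solution changes the answer for identical sources as well. A threshold sampler creates two kinds of sampling opportunity. If the computation ends before the threshold, the next packet will not wait. If the threshold expires first, it may wait. A random scheduler shares both kinds among all sources, whereas a causal scheduler can reserve the first kind for the sources that matter most.

\subsection{Main Results}

Call a policy \emph{committed} if the next source is fixed by the time the current computation starts. Random, round-robin and conditional random schedulers are committed, whatever causal sampler accompanies them. Under the model of Section~\ref{sec:model}, we prove the following.

\begin{itemize}
\item For non-identical sources and either server, the optimal PAoI is the minimum of an explicit function under linear balance constraints, and every minimizer yields an optimal policy (Theorem~\ref{thm:main}). Without preemption, $2M$ actions suffice (Corollary~\ref{cor:sparse}).
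\item For identical sources without preemption, some optimal policy samples each source, with at most one exception, either only at an idle server or only at one threshold. Sources of larger weight wait no longer on average (Theorem~\ref{thm:structure}). Theorem~1 and Corollary~1 of \cite{zg} fail for general causal schedulers in this setting, already for $M=2$. For identical sources, the random scheduler remains optimal among committed policies, and among all causal policies when the server is preemptive.
\item Without preemption, the worst-case ratio of the best committed policy to the optimum is between $1.099$ and $1.102$ for identical sources. For non-identical sources it is at most $2(M+1)/(M+2)$, with equality for even $M$ (Theorem~\ref{thm:price}). Hence the conditional random scheduler of \cite[Remark~1]{zg} can lose a factor arbitrarily close to two.
\item For either server, $\binom{M+K}{K}$ convex programs give the global optimum within a factor $\cosh(1/K)$ (Theorem~\ref{thm:convex}). Without preemption, we make these programs finite, give a fully polynomial scheme for identical sources (Theorem~\ref{thm:fptas}), and prove NP-hardness for non-identical sources (Theorem~\ref{thm:hard}).
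\end{itemize}

\subsection{Related Work}

\textbf{Sampling and Computing:} Optimal waiting for a generate-at-will source was studied in \cite{sun}. Threshold samplers for the PAoI of one source in a transmit-then-compute system come from \cite{zgsingle}. The closest work to ours is \cite{zg}, whose model we use.

\textbf{Multi-Source:} Mean PAoI is a mean inter-delivery time plus a mean delay, which makes it a function of long-run rates \cite{huang}. In single-hop networks, stationary randomized scheduling minimizes peak age \cite{talak}, and joint scheduling and sampling is treated in \cite{bedewy}. These models have no second stage whose state could inform the choice of source.

\textbf{Preemption:} Threshold preemption for PAoI appears in \cite{champati}. Recent work covers self-preemption for several Poisson sources \cite{moltafet} and causally optimal preemption for one source \cite{li}, both with a single service stage.

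\textbf{Optimization Methods:} Our flows adapt the state-action frequencies of constrained Markov and semi-Markov decision processes \cite{ross,feinberg}. Convex upper bounds from the arithmetic-geometric mean inequality are used in fractional programming to reach stationary points \cite{wang,shen}. We obtain a global guarantee by enumerating such bounds on a coarse simplex grid, in the spirit of \cite{bomze}. The hardness proof uses the link between half-product minimization and the partition problem \cite{badics}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

There are $M$ sources with weights $w_m>0$, $\sum_m w_m=1$. A packet of source $m$ has transmission and computation times distributed as $T^m$ and $C^m$. These variables are positive and have densities and finite means $t_m$ and $c_m$. Put $\tau_m=t_m+c_m$. All delays are drawn independently and are unknown in advance. The sources are \emph{identical} if the two laws do not depend on $m$, as in \cite{zg}; their weights may still differ.

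Packet $i$ comes from source $m_i$ and is generated at time $s_i\ge0$. It is transmitted for a time $T_i$, waits for a time $W_i$, and starts a computation of length $C_i$ at $b_i=s_i+T_i+W_i$. As in \cite{zg}, a packet may be generated only when the channel and the queue are empty, so $s_{i+1}\ge b_i$. There are two server settings.
\begin{enumerate}
\item \emph{Non-preemptive.} An arrival that finds the server busy waits, and every packet is delivered.
\item \emph{Preemptive.} An arrival replaces the packet in service, which is lost. Thus $W_i=0$.
\end{enumerate}

After $b_i$, the controller observes nothing new until the computation ends or it generates a packet. A causal policy is therefore described as follows. At $b_i$ it uses the history and private randomness to choose a threshold $\theta_i\in[0,\infty]$ and a source $n_i$. If $C_i>\theta_i$, then $s_{i+1}=b_i+\theta_i$ and $m_{i+1}=n_i$. Otherwise it sees the completion, and then chooses any $s_{i+1}\ge b_i+C_i$ and any $m_{i+1}$. The policy is \emph{committed} if $m_{i+1}=n_i$ in both cases.

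\subsection{Problem Formulation}

Let $P^m_k$ be the age of source $m$ just before its $k$-th delivery. Initial ages are finite. The cost of a policy $d$ is
\begin{equation}
\bar P_d=\sum_{m=1}^M w_m\,\E\Big[\limsup_{N\to\infty}\frac1N\sum_{k=1}^N P^m_k\Big],
\end{equation}
where a source with finitely many deliveries has infinite cost. This definition does not presuppose that any frequencies converge. It gives the same value as the limit of expected averages used in \cite{zg}, both for the stationary policies of that paper and for our examples. We write $\Ps$ for the infimum over causal policies and $\Pc$ for the infimum over committed policies.

\subsection{Symbol Definitions}

Suppose a packet of source $l$ is in service, the threshold is $\theta$, and the designated source is $m$. With $C^l$ and $T^m$ independent, define
\begin{gather*}
p_l(\theta)=\Pr(C^l>\theta),\qquad q_l(\theta)=1-p_l(\theta),\qquad D_l(\theta)=\E\min\{C^l,\theta\},\\
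W_{lm}(\theta)=\E(C^l-\theta-T^m)^+,\qquad O_{lm}(\theta)=\E\min\{T^m,(C^l-\theta)^+\}.
\end{gather*}
Without preemption, $W_{lm}$ is the mean wait of the next packet and $O_{lm}$ is the mean overlap of transmission and computation. Directly from the definitions,
\begin{equation}\label{eq:basic}
D_l+W_{lm}+O_{lm}=c_l,\qquad O_{lm}\le p_l\,t_m .
\end{equation}
The total mass of a measure $\nu$ is written $|\nu|$.

\section{Optimal Scheduler and Sampler}

We first identify the statistic that determines the performance of a policy. We then derive the optimal policy for identical sources and measure the loss from commitment.

\subsection{Optimal Policy for Arbitrary Sources}

\begin{definition}\textbf{Flow:}
A flow consists of vectors $\bm f\ne\bm 0$ and $\bm x$ in $\mathbb R_+^M$ and finite measures $\nu_{lm}$ on pairs $(a,\theta)\in[0,\infty)\times[0,\infty]$, such that
\begin{align}
\sum_m\nu_{lm}(da\times[0,\infty])&=f_l\Pr(T^l\in da)&&\text{for all }l,\label{eq:out}\\
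x_m+\sum_l\int p_l\,d\nu_{lm}&=f_m&&\text{for all }m.\label{eq:in}
\end{align}
It is committed if $x_m=\sum_l\int q_l\,d\nu_{lm}$ for all $m$.
\end{definition}

Here $f_m$ is the frequency of source $m$, and $x_m$ is the part of it generated at an idle server. The measure $\nu_{lm}$ records how often a packet of source $l$ with transmission time $a$ is served with threshold $\theta$ and designated source $m$. Summing the constraints gives $\sum_m x_m=\sum_{l,m}\int q_l\,d\nu_{lm}$.

A flow determines an elapsed time $z$, numbers of deliveries $y_m$, and total system times $v_m$ of the delivered packets. Without preemption,
\begin{equation}\label{eq:np}
z=\sum_m f_mt_m+\sum_{l,m}\int(D_l+W_{lm})\,d\nu_{lm},\qquad y_m=f_m,\qquad v_m=f_m\tau_m+\sum_l\int W_{lm}\,d\nu_{lm}.
\end{equation}
With preemption,
\begin{equation}\label{eq:p}
\begin{gathered}
z=\sum_m f_mt_m+\sum_{l,m}\int D_l\,d\nu_{lm},\qquad y_l=\sum_m\int\Pr(C^l\le\theta+T^m)\,d\nu_{lm},\\
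v_l=\sum_m\int\E\big[(a+C^l)\one_{\{C^l\le\theta+T^m\}}\big]\,d\nu_{lm}.
\end{gathered}
\end{equation}
The cost of the flow is
\begin{equation}\label{eq:J}
J=\sum_m w_m\frac{z+v_m}{y_m},
\end{equation}
with $J=\infty$ if some $y_m=0$. Flows form a convex cone, the quantities $z,y_m,v_m$ are linear on it, and $J$ is invariant under scaling.

\begin{lemma}\label{lem:budget}
In both systems, every flow satisfies $z\ge\sum_m f_mt_m$ and $\sum_m v_m\le2z$. Without preemption, also
\begin{equation}\label{eq:overlap}
z=\sum_m f_m\tau_m-\sum_{l,m}\int O_{lm}\,d\nu_{lm}\ \ge\ \sum_m f_mc_m .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

\begin{definition}\textbf{Flow Policy:}\label{def:policy}
Take a flow with $J<\infty$ and $\sum_m f_m=1$. When a packet of source $l$ with transmission time $a$ starts computing, draw $(m,\theta)$ from the conditional law of $(\nu_{lm}/f_l)_m$ given $a$. If the server is still busy $\theta$ later, sample source $m$. Otherwise, at the completion, sample source $n$ with probability proportional to $x_n$. For a committed flow, sample $m$ in both cases.
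\end{definition}

Under this rule $(m_i)$ is a Markov chain with stationary vector $\bm f>\bm 0$, so its states split into closed irreducible classes. If there are several classes, the flow policy also \emph{switches} between them. In round $j=1,2,\dots$ it spends $\lceil j\sum_{m\in G}f_m\rceil$ packets in each class $G$. For the last packet of a visit it uses $\theta=\infty$, and it designates and samples a source of the next class.

\begin{theorem}\label{thm:main}
For arbitrary sources, with or without preemption,
\[
\Ps=\min_{\text{flows}}J,\qquad \Pc=\min_{\text{committed flows}}J .
\]
Both minima are attained. The policy of any flow with $J<\infty$ has cost $J$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:sparse}
Without preemption, minimizing $J$ for given frequencies $\bm f>\bm 0$ is a linear program. Some optimal policy ignores the transmission times and, apart from switching, uses at most $2M$ actions in total. An action is a triple $(l,m,\theta)$ or the choice of a source at an idle server.
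\end{corollary}
\begin{proof}
The integrands in \eqref{eq:in} and \eqref{eq:np} do not involve $a$. We may thus regard $\nu_{lm}$ as a measure in $\theta$ alone and replace \eqref{eq:out} by $\sum_m|\nu_{lm}|=f_l$. For fixed $\bm f$, the cost is affine in $(\bm x,\nu)$ and there are $2M$ equality constraints. The integrands are continuous on the compact set $[0,\infty]$. By Carath\'eodory's theorem, each $\nu_{lm}$ of an optimal flow can be replaced by a finitely supported measure with the same integrals. The resulting finite linear program has a basic optimal solution, which has at most $2M$ nonzero variables.
\end{proof}

\begin{remark}\label{rem:pre}
For identical sources with preemption, the integrands in \eqref{eq:p} do not depend on $m$. Normalize $\sum_m f_m=1$, and replace $\nu_{lm}$ by $f_m\sum_n\nu_{ln}$ and $x_m$ by $f_m\sum_n x_n$. This preserves $J$ and gives the committed flow of a random scheduler. So Theorem~\ref{thm:main} contains the preemptive case of \cite[Corollary~1]{zg}.
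\end{remark}

\subsection{Identical Sources Without Preemption}

Drop the source indices from $t,c,\tau,p,q,W,O$ and put $Z(\theta)=\tau-O(\theta)$. A \emph{reduced flow} consists of numbers $x_m\ge0$ and finite measures $\nu_m$ on $[0,\infty]$ with $\sum_m x_m=\int q\,d\nu$, where $\nu=\sum_m\nu_m\neq0$. It is committed if $x_m=\int q\,d\nu_m$ for all $m$. Set
\begin{equation}\label{eq:red}
f_m=x_m+\int p\,d\nu_m,\quad V_m=\int W\,d\nu_m,\quad z=\int Z\,d\nu,\quad J=\tau+\sum_m w_m\frac{z+V_m}{f_m}.
\end{equation}

\begin{lemma}\label{lem:red}
For identical sources without preemption, $\Ps$ and $\Pc$ are the minima of $J$ over reduced flows and committed reduced flows, respectively. Moreover,
\begin{equation}\label{eq:Pc}
\Pc=\tau+\min_{\bm\theta\in[0,\infty]^M}\Big[\Big(\sum_m\sqrt{w_mZ(\theta^m)}\Big)^2+\sum_m w_mW(\theta^m)\Big],
\end{equation}
and a random scheduler with one threshold per source attains this value.
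\end{lemma}
\begin{proof}
Given a flow, let $\nu_m$ be the $\theta$-marginal of $\sum_l\nu_{lm}$. Given a reduced flow with $|\nu|=1$, let $\nu_{lm}=f_l\,\mathrm{Law}(T)\otimes\nu_m$. Both maps preserve $J$ and commitment. In the committed case $|\nu_m|=f_m$. For fixed $\bm f$ the cost is then affine in each $\nu_m$, so point masses $\nu_m=f_m\delta_{\theta^m}$ are optimal. Minimizing over $\bm f$ by the Cauchy--Schwarz inequality gives \eqref{eq:Pc}.
\end{proof}

Formula \eqref{eq:Pc} is the optimal value of the parametric problem (17) in \cite{zg}. To describe the causal optimum, consider a reduced flow with finitely supported measures. Source $m$ has an \emph{idle mode} if $x_m>0$, and a \emph{busy mode} $\theta$ if $p(\theta)\nu_m(\{\theta\})>0$. The mean wait of a packet is $0$ in the idle mode and $W(\theta)/p(\theta)$ in the busy mode $\theta$.

\begin{theorem}\label{thm:structure}
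Consider identical sources without preemption.
\begin{enumerate}
\item[(a)] There is a finitely supported optimal reduced flow in which each source has exactly one mode, except for at most one source that has two.
\item[(b)] In every finitely supported optimal reduced flow, if $w_m>w_n$, then each mode of $m$ has mean wait at most that of each mode of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

The resulting policy makes the same random draw at the start of every computation and needs no switching.

\begin{corollary}\label{cor:strict}
Consider identical sources without preemption.
\begin{enumerate}
\item[(a)] Suppose $w_1>\dots>w_M$ and $\Pr(T<u)>0$ for all $u>0$. Then, for some $k$, an optimal policy samples the sources $m<k$ only at an idle server and the sources $m>k$ only at a busy server.
\item[(b)] A random scheduler with thresholds $\theta^1,\dots,\theta^M$ is strictly suboptimal if $w_m>w_n$, $W(\theta^m)>0$ and $q(\theta^n)>0$ for some $m,n$.
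\end{enumerate}
\end{corollary}
\begin{proof}
In (a), every busy mode has positive mean wait. Let $k$ be the largest index with an idle mode, or $0$ if there is none, and apply Theorem~\ref{thm:structure}. In (b), source $m$ has a mode with positive wait and source $n$ has an idle mode, contrary to Theorem~\ref{thm:structure}(b).
\end{proof}

For exponential transmission and Gamma computation times, which are used in the experiments of \cite{zg}, part (b) applies whenever two sources of different weights have thresholds in $(0,\infty)$.

\begin{remark}
The proof of \cite[Theorem~1]{zg} re-indexes packets and treats the computation that precedes a packet of source $m$ as a fresh copy of $C$. This is justified for committed schedulers. A general causal scheduler may choose $m$ precisely because that computation was short.
\end{remark}

\subsection{The Cost of Random Scheduling}

\begin{theorem}\label{thm:price}
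Consider the non-preemptive system.
\begin{enumerate}
\item[(a)] For identical sources,
\[
\frac{\Pc}{\Ps}\le1+\frac1{7+2\sqrt2}<1.102,
\]
and some instances have $\Pc/\Ps>1.099$.
\item[(b)] For arbitrary sources,
\[
\frac{\Pc}{\Ps}\le\frac{2(M+1)}{M+2}.
\]
A suitable random scheduler that samples only at completions meets this bound. For every even $M$, the constant cannot be lowered.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

For identical sources, commitment only misallocates waiting time. For non-identical sources it also wastes capacity, since a long transmission can no longer be placed inside a computation that turns out to be long.

\section{Parameter Optimizations}

The cost \eqref{eq:J} is a sum of ratios and is not convex. Its non-convexity is limited, however, because the system never holds more than two packets. In terms of flows, this is the bound $\sum_m v_m\le 2z$.

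\subsection{Global Optimization for Both Systems}

Fix an integer $K\ge1$. For each vector $\bm k$ of nonnegative integers with $\sum_m k_m\le K$, put $\alpha_m=e^{(2k_m+1)/K}$ and solve
\begin{equation}\label{eq:convex}
\min_{\text{flows with }z=1}\ J_{\bm k},\qquad J_{\bm k}=\sum_m\frac{w_m}{2y_m}\Big(\frac{(1+v_m)^2}{\alpha_m}+\alpha_m\Big).
\end{equation}
The constraints are linear and the objective is a sum of quadratic-over-linear terms, so the program is convex. Among the solutions, return one with the least $J$.

Without preemption we can also discretize. For an integer $N\ge1$, the \emph{$N$-grid} of source $l$ consists of $\infty$ and, for $j=0,\dots,N-1$, the least $\theta$ with $D_l(\theta)=jc_l/N$.

\begin{theorem}\label{thm:convex}
For arbitrary sources and either server, the $\binom{M+K}{K}$ programs \eqref{eq:convex} return a flow with $J\le\cosh(1/K)\,\Ps$. Without preemption, restricting the thresholds to the $N$-grids makes each program a second-order cone program with $O(M^2N)$ variables, and then
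\[
J\le(1+1/N)\cosh(1/K)\,\Ps .
\]
Both statements also hold for committed flows, with $\Pc$ in place of $\Ps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

Since $\cosh(1/K)\le1+K^{-2}$ and $\binom{M+K}{K}\le(M+1)^K$, the choice $K=\lceil1/\sqrt\epsilon\rceil$ gives the count in the abstract. Neither $K$ nor $N$ depends on the distributions or the weights. With preemption the programs remain infinite-dimensional, and we claim no discretization rate for them.

\subsection{Complexity in the Non-preemptive System}

For identical sources, the work can be made polynomial in $M$ and the accuracy together.

\begin{theorem}\label{thm:fptas}
Consider identical sources without preemption, and suppose $p,Z,W$ are tabulated on the $N$-grid. A policy of cost at most $(1+1/N)(1+2/N)(1+5/N)\,\Ps$ can be found with a number of arithmetic operations polynomial in $M$ and $N$.
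\end{theorem}
\begin{proof}
See Appendix~\ref{app:fptas}.
\end{proof}

For non-identical sources, exact optimization is hard even for simple distributions.

\begin{theorem}\label{thm:hard}
Without preemption, computing $\Ps$ or $\Pc$ exactly is NP-hard. This holds even if all computation times are exponential with mean one and each transmission time is a mixture of two exponentials with rational parameters.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate in closed form a family of non-preemptive systems with identical sources. Fix $\pi\in(0,1)$, $\gamma>0$ and a small $\varepsilon>0$. Start from
\[
T=1,\qquad C=\begin{cases}0&\text{with probability }1-\pi,\\ 1&\text{with probability }\pi-\varepsilon,\\ 1+\gamma/\varepsilon&\text{with probability }\varepsilon,\end{cases}
\]
and add independent uniform variables on $(0,\delta)$ to $T$ and $C$, so that both have densities. This changes $\tau$, $Z(\theta)$ and $W(\theta)$ by at most $2\delta$, uniformly in $\theta$. The values below are limits as $\delta\to0$ and then $\varepsilon\to0$, so strict inequalities between them hold for suitable small positive $\varepsilon$ and $\delta$.

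Before smoothing, $\tau=1+\pi+\gamma$. The pair $(Z,W)$ equals $(1+\gamma,\gamma)$ at $\theta=0$ and $(\tau,0)$ at $\theta=\infty$. For $\theta\le1$ we have $Z\ge1+\gamma$ and $W\ge\gamma-\varepsilon$, and for $\theta\ge1$ we have $Z\ge\tau-\varepsilon$. In the limit, therefore, only the thresholds $0$ and $\infty$ matter in \eqref{eq:Pc}.

Compare this with the following \emph{server-aware} policy. It uses the threshold $\delta$, samples source $1$ at an idle server, and samples a uniformly chosen other source at a busy server. By \eqref{eq:red}, its limiting cost is
\begin{equation}\label{eq:aware}
\tau+(1+\gamma)\Big(\frac{w_1}{1-\pi}+\frac{(M-1)(1-w_1)}{\pi}\Big)+(1-w_1)\frac\gamma\pi .
\end{equation}

\subsection{Two Sources}

Take $\bm w=(0.9,0.1)$, $\pi=1/4$ and $\gamma=1/3$. Each random scheduler below uses its best frequencies.
\begin{center}
\begin{tabular}{lc}
\hline
Policy & Weighted PAoI\\
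\hline
Random, thresholds $(\infty,\infty)$ & $4.117$\\
Random, thresholds $(0,\infty)$ & $4.113$\\
Random, thresholds $(0,0)$ & $4.050$\\
Random, thresholds $(\infty,0)$ & $4.047$\\
Server-aware & $3.850$\\
\hline
\end{tabular}
\end{center}
The third and the last policy both have frequencies $(3/4,1/4)$. By Lemma~\ref{lem:red}, no sampler brings a random scheduler below $4.046$. This is a counterexample to the non-preemptive case of Theorem~1 and Corollary~1 of \cite{zg} over the class of causal policies.

\subsection{Many Sources}\label{sec:many}

Take $\pi=0.42$, $\gamma=0.68$ and $w_1=1-4/(9(M-1))$, with the other weights equal. Then $\sum_{m\ge2}\sqrt{w_m}=2/3$. As $M\to\infty$, \eqref{eq:Pc} tends to
\[
2.1+\min\Big\{\tfrac{25}{9}(1.68)+0.68,\ \big(\sqrt{2.1}+\tfrac23\sqrt{1.68}\big)^2\Big\}>7.446,
\]
while \eqref{eq:aware} tends to
\[
2.1+1.68\Big(\frac1{0.58}+\frac{4/9}{0.42}\Big)<6.775 .
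\]
The ratio exceeds $7.446/6.775>1.099$.

\section{Conclusions}

We characterized the minimum weighted PAoI over all causal policies for non-identical sources under both server settings, and reduced its global approximation to convex programs. Without preemption, the choice of source should in general depend on the state of the server. Committing in advance costs up to about ten percent for identical sources and up to a factor approaching two for non-identical ones. The exact constants for identical sources and for odd $M\ge3$ remain open, as does the cost of commitment for non-identical sources with preemption.

\appendix

\subsection{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

The bound $z\ge\sum_m f_mt_m$ is immediate. By \eqref{eq:in},
\begin{equation}\label{eq:pt}
\sum_{l,m}\int p_l\,t_m\,d\nu_{lm}\le\sum_m f_mt_m .
\end{equation}
Without preemption, \eqref{eq:basic} and \eqref{eq:out} give the equality in \eqref{eq:overlap}, and \eqref{eq:basic} and \eqref{eq:pt} give the inequality. Hence $\sum_m v_m\le z+\sum_m f_mc_m\le2z$.

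With preemption, we have $C^l\one_{\{C^l\le\theta+T^m\}}\le\min\{C^l,\theta\}+T^m\one_{\{C^l>\theta\}}$. So the integrand of $v_l$ is at most $a+D_l+p_lt_m$. By \eqref{eq:out} and \eqref{eq:pt}, $\sum_l v_l\le z+\sum_m f_mt_m\le2z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: The minima exist.} Because the delays have densities, all integrands in \eqref{eq:in}--\eqref{eq:p} are continuous on $[0,\infty)\times[0,\infty]$. They grow at most linearly in $a$. If $\sum_m f_m=1$, then \eqref{eq:out} makes the measures tight and $a$ uniformly integrable. So the normalized flows form a weakly compact set on which $z,y_m,v_m$ are continuous, and the committed flows form a closed subset. Since $z\ge\min_m t_m>0$, the cost $J$ is lower semicontinuous. It is finite for a committed flow with $\bm f>\bm0$ and all thresholds infinite. Both minima are thus finite and attained.

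\textbf{Step 2: A strong law.} Draw independent variables $T_{i,m},C_{i,m}$ for all $i,m$, and let packet $i$ use those with $m=m_i$. Let $\mathcal H_i$ be generated by the private randomness, all these variables with first index less than $i$, and $(T_{i,m})_m$. Then $m_i,T_i,\theta_i,n_i$ are $\mathcal H_i$-measurable. The variables $(C_{i,m})_m$ and $(T_{i+1,m})_m$ are independent of $\mathcal H_i$, and $m_{i+1}$ is determined by $\mathcal H_i$ and $C_i$.

Put $Y_i=1+\sum_m(T_{i,m}+C_{i,m})$. If $X_i$ is $\mathcal H_{i+1}$-measurable and $|X_i|\le Y_i$, then
\begin{equation}\label{eq:slln}
\frac1K\sum_{i=1}^K\big(X_i-\E[X_i\mid\mathcal H_i]\big)\to0\quad\text{almost surely.}
\end{equation}
Indeed, for $X_i\one_{\{Y_i\le B\}}$ this is the strong law for bounded martingale differences. The remainder is bounded by the averages of $Y_i\one_{\{Y_i>B\}}$ and of its conditional expectation given $\mathcal H_i$. Each of these sequences is i.i.d.\ with mean $\E[Y_1\one_{\{Y_1>B\}}]$, which vanishes as $B\to\infty$.

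\textbf{Step 3: Empirical limits are flows.} Take a policy of finite cost, or a flow policy. It generates infinitely many packets almost surely. Define
\[
f^K_m=\frac1K\sum_{i\le K}\one_{\{m_i=m\}},\quad
x^K_m=\frac1K\sum_{i\le K}\one_{\{C_i\le\theta_i,\,m_{i+1}=m\}},\quad
\nu^K_{lm}=\frac1K\sum_{i\le K}\one_{\{m_i=l,\,n_i=m\}}\delta_{(T_i,\theta_i)} .
\]
Since $T_i\le Y_i$, almost surely these measures are tight and $a$ is uniformly integrable. Every subsequence therefore has a further subsequence converging to some $(\bm f,\bm x,\nu)$, along with all the integrals above.

Apply \eqref{eq:slln} to $\one_{\{m_{i+1}=l\}}(\one_{\{T_{i+1,l}\le u\}}-\Pr(T^l\le u))$ for rational $u$. Its conditional mean is zero, so every limit satisfies \eqref{eq:out}. Applying \eqref{eq:slln} to $\one_{\{n_i=m,\,C_i>\theta_i\}}$ gives \eqref{eq:in}. For a committed policy, applying it to $\one_{\{n_i=m,\,C_i\le\theta_i\}}$ shows that every limit is committed.

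Without preemption, $W_{i+1}=(C_i-\theta_i-T_{i+1,n_i})^+$. With preemption, packet $i$ is delivered exactly when $C_i\le\theta_i+T_{i+1,n_i}$. Both statements remain true when $C_i\le\theta_i$, whichever source is sampled next. In both systems,
\begin{equation}\label{eq:time}
s_{i+1}-s_i\ge T_i+W_i+\min\{C_i,\theta_i\}.
\end{equation}
Let $N_m(K)$ count the packets of source $m$ among the first $K$ that are delivered, and let $A_m(K)$ be their total system time. Apply \eqref{eq:slln} to the summands of these quantities and of \eqref{eq:time}, shifting the index of $W_i$ by one; the boundary term $W_{K+1}\le Y_K$ is $o(K)$. Along any convergent subsequence we obtain
\begin{equation}\label{eq:limits}
N_m(K)/K\to y_m,\qquad A_m(K)/K\to v_m,\qquad \liminf s_{K+1}/K\ge z .
\end{equation}
If \eqref{eq:time} is always an equality, then $s_{K+1}/K\to z$.

\textbf{Step 4: Lower bound.} A peak is the system time of the delivered packet plus the gap between its generation and that of the previous delivered packet of the same source. The gaps telescope. The $(N_m(K)+1)$-th delivered packet of source $m$ is generated no earlier than $s_{K+1}$. Hence, almost surely and for all $m$,
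\[
\limsup_{N\to\infty}\frac1N\sum_{k\le N}P^m_k\ \ge\ \limsup_{K\to\infty}\frac{s_{K+1}+A_m(K)}{N_m(K)+1}\ \ge\ \frac{z+v_m}{y_m},
\]
where the same limit flow is used for every $m$. The weighted sum is thus at least $\min J$ almost surely, and at least the committed minimum if the policy is committed. Taking expectations gives both lower bounds.

\textbf{Step 5: Achievability.} Run the policy of a normalized flow $(\bm f,\bm x,\nu)$ with $J<\infty$, and let $(\bm f',\bm x',\nu')$ be an empirical limit. Only $O(\sqrt K)$ of the first $K$ packets involve switching. For the other packets of source $l$, the triples $(T_i,n_i,\theta_i)$ are i.i.d.\ with law $(\nu_{lm}/f_l)_m$. Hence $\nu'_{lm}=(f'_l/f_l)\nu_{lm}$. Likewise $\bm x'$ is a multiple of $\bm x$, or, in the committed case, is determined by $\nu'$.

Equation \eqref{eq:in} for the limit now says that $\bm f'$ is stationary for the chain in Definition~\ref{def:policy}. By the choice of visit lengths, $\bm f'$ and $\bm f$ give the same mass to each irreducible class. Therefore $\bm f'=\bm f$, and the empirical flows converge to the given flow. The policy has equality in \eqref{eq:time}. When packet $K$ is a delivered packet of source $m$, the first $N_m(K)$ peaks of that source sum to $s_K+A_m(K)$ plus the initial age. By \eqref{eq:limits}, their average tends to $(z+v_m)/y_m$ almost surely. \qed

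\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

(a) Fix the frequencies of an optimal reduced flow with $|\nu|=1$. The cost \eqref{eq:red} is affine in $(\bm x,\nu_1,\dots,\nu_M)$. The constraints are $|\nu|=1$ and the $M$ equations for $f_m$, which together imply $\sum_m x_m=\int q\,d\nu$. As in Corollary~\ref{cor:sparse}, some optimum has at most $M+1$ nonzero variables. Each source has at least one mode because $f_m>0$. This proves (a).

(b) Reassigning part of $x_j$ or $\nu_j$ to another source preserves feasibility and $z$. Put
\[
R_j=\frac{z+V_j}{f_j},\qquad u_j=\frac{w_j}{f_j},\qquad \omega_j=\frac{V_j}{f_j}.
\]
Transfer a fraction $\eta$ of $(x_j,\nu_j)$ to source $k$. The derivative of $J$ at $\eta=0$ is
\[
f_j\big[u_j(R_j-\omega_j)-u_k(R_k-\omega_j)\big],
\]
and it is nonnegative at an optimum. Since $R_j-\omega_j=z/f_j>0$, every optimum satisfies
\begin{equation}\label{eq:order}
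R_j<R_k\ \Rightarrow\ u_j>u_k,\qquad R_j=R_k\ \Rightarrow\ u_j=u_k .
\end{equation}

Let $w_m>w_n$. Exchanging $(x_m,\nu_m)$ with $(x_n,\nu_n)$ cannot lower the cost, so $R_m\le R_n$. If $R_m=R_n$, the exchanged flow is optimal too. Applying \eqref{eq:order} to both flows gives $w_m/f_m=w_n/f_n$ and $w_m/f_n=w_n/f_m$, which forces $w_m=w_n$. Hence $R_m<R_n$ and $u_m>u_n$.

Suppose now that $m$ has a mode with mean wait $\omega$ and $n$ has one with mean wait $\omega'<\omega$. Exchange a small packet frequency $\eta$ of these two modes between the sources. For a busy mode $\theta$, this means moving mass $\eta/p(\theta)$. The frequencies are unchanged, and $J$ changes by $\eta(u_m-u_n)(\omega'-\omega)<0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

\textbf{Part (a).} The instances are those of Section~\ref{sec:many}. For the upper bound, scale time so that $t=1$ and assume $\ell=\Pc-\Ps>0$. Take an optimal reduced flow with $|\nu|=1$, and put $\bar q=\int q\,d\nu$. Then $\bar q>0$, since otherwise the flow is committed. Define
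\[
\sigma=\frac1{\bar q}\int qO\,d\nu,\qquad U=\sum_m\frac{w_m}{f_m}.
\]
By \eqref{eq:basic}, $O\le1-q$. Together with $\int q^2d\nu\ge\bar q^2$, this gives
\begin{equation}\label{eq:sigma}
\sigma\le1-\bar q,\qquad z=1+c-\int O\,d\nu\ge c+\bar q .
\end{equation}

For a probability measure $\mu$, let $\nu'_m=p\,\nu_m+x_m\mu$, where $p\,\nu_m$ has density $p$ with respect to $\nu_m$. Since $|\nu'_m|=f_m$, these measures define a committed reduced flow with the same frequencies. It satisfies $V'_m\le V_m+x_m\int W\,d\mu$. We make two choices of $\mu$.
\begin{itemize}
\item If $\mu=q\,\nu/\bar q$, then $\sum_m\nu'_m=\nu$ and $z$ is unchanged. As $x_m\le f_m$ and $W\le c-O$, the cost rises by at most $\int W\,d\mu\le c-\sigma$.
\item If $\mu=\delta_\infty$, then $V'_m\le V_m$ and $z$ rises by $\int qO\,d\nu=\bar q\sigma$. The cost rises by at most $U\bar q\sigma$.
\end{itemize}
Thus $c\ge\ell+\sigma$, $\sigma>0$ and $U\ge\ell/(\bar q\sigma)$. From $\Ps\ge1+c+Uz$ and \eqref{eq:sigma},
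\[
\frac{\Ps}{\ell}\ \ge\ \frac{1+\ell+\sigma}{\ell}+\frac{\ell+\sigma+\bar q}{\bar q\sigma}
=1+\Big(\frac1{\bar q}+\frac1\sigma\Big)+\Big(\frac{1+\sigma}{\ell}+\frac{\ell}{\bar q\sigma}\Big).
\]
Since $\bar q+\sigma\le1$, the first bracket is at least $4$, and the second is at least
\[
2\sqrt{\frac{1+\sigma}{\sigma(1-\sigma)}}=2\sqrt{\frac1\sigma+\frac2{1-\sigma}}\ge2(1+\sqrt2).
\]
Hence $\Ps/\ell\ge7+2\sqrt2$.

\textbf{Part (b), upper bound.} Let $S=\sum_m\sqrt{w_m\tau_m}$ and $Q=\sum_m w_m\tau_m$, so that $S^2\le MQ$. By Lemma~\ref{lem:budget}, $z\ge\frac12\sum_m f_m\tau_m$. Also $v_m\ge f_m\tau_m$. The Cauchy--Schwarz inequality gives $\Ps\ge S^2/2+Q$. The random scheduler with $f_m\propto\sqrt{w_m/\tau_m}$ and all thresholds infinite costs $S^2+Q$. Finally,
\[
\frac{S^2+Q}{S^2/2+Q}\le\frac{M+1}{M/2+1}.
\]

\textbf{Part (b), sharpness.} Let $M=2k$. Take $k$ sources of type A, with $T=1$, $C=0$ and weight $h$. Take $k$ sources of type B, with $T=0$, weight $h/\varepsilon$, and $C$ equal to $1$ with probability $\varepsilon$ and $0$ otherwise. Here $h$ normalizes the weights. Add an independent uniform variable on $(0,\delta)$ to every delay. As $\delta\to0$, $S^2\to M^2h$ and $Q\to Mh$.

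For all $l,m$ we have $O_{lm}\le\min\{t_m,c_l\}\le\varepsilon t_m+\delta\le(\varepsilon+\delta/\varepsilon)\tau_m$. A committed flow has $\sum_l|\nu_{lm}|=f_m$, so \eqref{eq:overlap} gives $z\ge(1-\varepsilon-\delta/\varepsilon)\sum_m f_m\tau_m$. Therefore
\[
\liminf_{\delta\to0}\Pc\ge(1-\varepsilon)M^2h+Mh .
\]

Now use the following causal policy. During a type-B computation, take threshold $\delta$ and designate a uniformly chosen type-A source. During a type-A computation, take threshold $\infty$. At an idle server, sample a uniformly chosen type-B source. Up to scaling, its flow has $f_m=\varepsilon$ for type A and $f_m=x_m=1$ for type B. As $\delta\to0$, \eqref{eq:np} gives $z\to k\varepsilon$ and $v_m\to\varepsilon$ for every $m$. Its cost tends to $2kh(k+1)=Mh(M/2+1)$. Taking the ratio and letting $\varepsilon\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

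Each program attains its minimum, by the compactness argument in Appendix~\ref{app:main}. For a flow with $z=1$,
\[
J_{\bm k}=\sum_m w_m\frac{1+v_m}{y_m}\cosh\Big(\ln(1+v_m)-\frac{2k_m+1}{K}\Big)\ \ge\ J .
\]
For an optimal flow, choose $k_m=\lfloor\frac K2\ln(1+v_m)\rfloor$. Lemma~\ref{lem:budget} gives $\sum_m k_m\le\frac K2\sum_m v_m\le K$, so this vector is enumerated. Every argument of $\cosh$ then lies in $[-1/K,1/K]$. The solution of this program therefore has $J\le J_{\bm k}\le\cosh(1/K)\min J$. The same argument applies within the committed flows and within the flows supported on the grids.

It remains to bound the loss from the grids. In a non-preemptive flow, round each threshold $\theta$ of $\nu_{lm}$ up to the next grid point $\theta'$ of source $l$. Add $\sum_l\int(p_l(\theta)-p_l(\theta'))\,d\nu_{lm}$ to $x_m$. This preserves \eqref{eq:out}, \eqref{eq:in}, commitment and $y_m$. No $W_{lm}$ increases, and each $D_l$ increases by at most $c_l/N$. So no $v_m$ increases, and by \eqref{eq:overlap} $z$ increases by at most $\sum_l f_lc_l/N\le z/N$. Thus $J$ grows by a factor of at most $1+1/N$.

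After dropping $a$ as in Corollary~\ref{cor:sparse}, there are $M^2(N+1)+2M$ flow variables. Each term of $J_{\bm k}$ is represented by a rotated second-order cone constraint. \qed

\subsection{Proof of Theorem~\ref{thm:fptas}}\label{app:fptas}

Scale time so that $\tau=1$. Then $W\le1$ and $1/2\le Z\le1$, because $O\le\min\{t,c\}$. By Appendix~\ref{app:convex}, some reduced flow on the grid has cost $J_0\le(1+1/N)\Ps$. The argument for Theorem~\ref{thm:structure}(a), applied on the grid, lets us assume that each source has at most two nonzero variables among $x_m$ and the atoms of $\nu_m$. Scale this flow to $z=1$, so that all its variables are at most $2$.

Put $\eta=1/(MN)$. An \emph{option} for source $m$ is a pair $(x_m,\nu_m)$ on the grid with $f_m>0$ and at most two nonzero variables, each a multiple of $\eta$ in $[0,2]$. There are $O(N^2/\eta^2)$ options. The cost of an option is $g_m=w_m(1+V_m)/f_m$. Let $r_m$ and $e_m$ be the numbers $\int Z\,d\nu_m$ and $x_m-\int q\,d\nu_m$, each rounded up to a multiple of $\eta$. Choose one option per source to solve
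\begin{equation}\label{eq:dp}
\min\sum_m g_m\qquad\text{subject to}\qquad\sum_m r_m\le1+\frac3N,\quad\sum_m e_m\le\frac2N .
\end{equation}
Each of the two partial sums takes $O(M/\eta)$ values. The usual knapsack recursion over the sources thus solves \eqref{eq:dp} in polynomially many operations.

Round the variables of the flow above up to multiples of $\eta$. Then $r_m$ and $e_m$ exceed their original unrounded values by at most $3\eta$ and $2\eta$, so the result is feasible for \eqref{eq:dp}. Also $f_m$ does not decrease and $V_m$ rises by at most $2\eta$. The optimum of \eqref{eq:dp} is therefore at most $(1+2/N)(J_0-1)$.

Given an optimal solution of \eqref{eq:dp}, let $e=\sum_m x_m-\int q\,d\nu\le2/N$. If $e>0$, add mass $e$ to $\nu_1$ at $\theta=\infty$. If $e<0$, add $-e$ to $x_1$. The result is a reduced flow with $z\le1+5/N$, the same $V_m$, and no smaller $f_m$. Its cost is at most $1+(1+5/N)\sum_m g_m\le(1+5/N)(1+2/N)J_0$. \qed

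\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let all computation times be exponential with mean one, and put $\kappa_m=\E e^{-T^m}$. Then $D_l=q_l$ and $W_{lm}=\kappa_mp_l$, so
\[
z=\sum_m\big[f_mt_m+x_m+\kappa_m(f_m-x_m)\big],\qquad v_m=f_m\tau_m+\kappa_m(f_m-x_m).
\]
For fixed $\bm f$, the cost is affine in $\bm x\in\prod_m[0,f_m]$ and is minimized at a vertex. Each vertex is realized by a random scheduler with thresholds in $\{0,\infty\}$. Write $\rho_m^+=\sqrt{t_m+1}$ and $\rho_m^-=\sqrt{t_m+\kappa_m}$. Minimizing over $\bm f$ gives
\begin{equation}\label{eq:signs}
\Ps=\Pc=\sum_m w_m\tau_m+\min_{\bm e\in\{\pm1\}^M}\Big[\Big(\sum_m\sqrt{w_m}\,\rho_m^{e_m}\Big)^2+\sum_{m:\,e_m=-1}w_m\kappa_m\Big].
\end{equation}

It is NP-complete to decide whether positive integers $h_1,\dots,h_M$, with $M\ge2$, can be split into two sets of equal size and equal sum \cite[Problem SP12]{gj}. Given such integers, set
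\[
\beta_m=\frac{h_m}{\sum_n h_n},\quad a_m=1+\beta_m,\quad\delta=\frac{\min_m\beta_m}{8},\quad
\rho_m^\pm=\frac12\Big(\frac{\beta_m}{a_m\delta}\pm\delta\Big),\quad t_m=(\rho_m^+)^2-1,\quad\kappa_m=\frac1{a_m}.
\]
Then $\rho_m^->0$, $t_m\ge3$ and $(\rho_m^-)^2=t_m+\kappa_m$, as required.

To realize $t_m$ and $\kappa_m$, mix two exponentials with means $\mu_1=\beta_m/2$ and $\mu_2=2a_m(t_m-\mu_1)/\beta_m-1$. Give the second the probability $(t_m-\mu_1)/(\mu_2-\mu_1)$, which lies in $(0,1)$ because $\mu_2\ge4t_m-3>t_m$. The mixture has mean $t_m$, and
\[
\E e^{-T^m}=\frac1{1+\mu_1}\Big(1-\frac{t_m-\mu_1}{1+\mu_2}\Big)=\frac1{a_m}.
\]

Take $w_m=a_m^2$; normalizing the weights only rescales \eqref{eq:signs}. All parameters are rationals of polynomial length. With $E=\sum_m e_ma_m$, the bracket in \eqref{eq:signs} equals
\[
\Big(\frac1{2\delta}+\frac{\delta E}2\Big)^2+\frac{M+1-E}{2}=\frac1{4\delta^2}+\frac{M+1}2+\frac{\delta^2E^2}4 .
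\]
The optimal value therefore reveals whether $E=0$ is possible. If all signs agree, then $E\ne0$. Otherwise $|\sum_m e_m\beta_m|<1$, while $\sum_m e_m$ is an integer. Hence $E=0$ exactly when $\sum_m e_m=0$ and $\sum_m e_mh_m=0$, which is the required split. \qed

\end{document}
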